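# How Many Advertising Channels Can a Seller Learn? Joint Pricing, Advertising, and Inventory with Unknown Carryover

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Problem definition:* A seller chooses prices, inventory, and advertising in $K$ channels over $T$ periods, and observes only aggregate traffic and purchases. Goodwill follows Nerlove–Arrow dynamics with a nonbinding cap, but customers forget at different rates. The distribution of these rates in each channel is unknown and unrestricted. The demand and advertising response functions are unknown and monotone.

*Methodology/results:* Provided that stocking the product can be profitable, the minimax regret against the optimal dynamic policy is $o(T)$ if and only if $K=o(\log T)$. Suppose also that the newsvendor quantity can take two different positive values, depending on the demand function. Then, for fixed $K$, the minimax regret has exact order $T\log\log T/\log T$. If each channel has at most $m\ge2$ forgetting rates, the order becomes $T^{(4m+2)/(4m+3)}$, up to a factor $\log^2T$. The lower bounds hold even if the demand and response functions are known.

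*Managerial implications:* When advertising may be remembered for as long as the planning horizon, carryover determines the worst-case cost of learning. A single time series then supports only logarithmically many channels, however the experiments are designed.

## 1. Introduction

### 1.1. Background and Overview

A new firm has to decide how much to advertise before the full effect of its advertising has appeared. Gurkan et al. (2026) study this decision together with pricing and inventory. They obtain $O(\log T)$ regret with one advertising channel, finitely many candidate demand and response functions, and a known rate of goodwill decay.

A firm without data is unlikely to know that rate. It also uses several channels, and its customers need not forget at a common speed. We ask what remains learnable in this situation.

### 1.2. Main Contributions

We give each channel an arbitrary, unknown distribution of decay rates and obtain three results.

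1. **A threshold on the number of channels.** If stocking can be profitable, sublinear worst-case regret is attainable exactly when $K=o(\log T)$ (Theorems 1 and 3). The lower bound covers all adaptive, randomized policies. The upper bound tests all channels simultaneously on interleaved frequencies.
2. **The exact rate for fixed $K$.** If the newsvendor quantity is uncertain, in the sense of condition (A2) below, the minimax regret has order $T\log\log T/\log T$ (Theorems 2 and 3).
3. **The cost of each customer segment.** Under (A2), with fixed $K$ and at most $m\ge2$ rates per channel, the minimax exponent is $(4m+2)/(4m+3)$ (Theorem 4). One short-memory and one long-memory segment are not needed for this: any class allowing two unrestricted rates already has exponent $10/11$.

These are worst-case results. The hard instances have memories comparable to $T$, so they do not conflict with the logarithmic bound of Gurkan et al. (2026).

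### 1.3. Related Literature

Pricing with demand learning has been studied under two hypotheses (Harrison et al. 2012), under nonparametric demand (Kleinberg and Leighton 2003), and jointly with inventory (Chen et al. 2024). Huh et al. (2024) add marketing expenditure with a monotone effect and no carryover.

Two bandit models with hidden states are close to ours. Khosravi et al. (2023) consider one exponentially smoothed state, whose rate is known or satisfies additional conditions. Mussi et al. (2023) allow multidimensional linear dynamics, with guarantees that deteriorate as the spectral radius approaches one. Our bounds are uniform over the length of memory and, in Theorems 1–3, over the number of hidden components.

Geometric carryover goes back to Nerlove and Arrow (1962). It is standard in marketing mix models (Jin et al. 2017) and in the extrapolation of long-run experimental effects (Hohnhold et al. 2015). Granger (1980) showed that aggregating geometric decays can produce long memory.

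The closest analytic result is due to Brown and Grabovsky (2024), who find the sharp exponent for extrapolating one completely monotone function from an interval. Their exponent suggests that prediction can extend a logarithmic factor beyond the observation window, as in species estimation (Orlitsky et al. 2016). We show that channels observed through a common output must share this logarithmic factor, and we determine the consequences for regret. To our knowledge, neither the channel threshold nor the two regret rates were known.

Several of our tools are established ones:

- Proposition 1 adapts the monotonicity and inventory run-down arguments of Gurkan et al. (2026) and the simulation lemma of Kearns and Singh (2002).
- Interleaved sinusoidal inputs are standard in system identification (Pintelon and Schoukens 2012).
- Theorem 2 uses an indifference point in the sense of Skiba (1978), and moment matching of the kind used for finite mixtures (Heinrich and Kahn 2018).

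## 2. Problem Formulation

The known primitives are a market size $\bar N$, price bounds $0<p_{\min}\le p_{\max}$, a holding cost $h\ge0$, a maximal advertising expense $\bar a>0$, goodwill bounds $0<g_{\min}<g_{\max}<1$, and a number $\rho_{\min}\in(0,1)$.

**Decisions.** In period $t$, the seller chooses advertising intensities $a_{k,t}\in[0,1]$ for $k=1,\dots,K$, a price $p_t\in[p_{\min},p_{\max}]$, and an order-up-to level $Q_t\in\{y_{t-1},\dots,\bar N\}$. Here $y_{t-1}$ is the leftover inventory, and $y_0=0$.

**Goodwill.** Channel $k$ has a nondecreasing response function $\lambda_k$, normalized so that $\lambda_k(0)=0$ and $\lambda_k(1)=1$. Among customers with retention rate $\beta\in[0,1)$, the channel builds a stock that starts at zero. In each period this stock is multiplied by $\beta$ and increased by $(1-\beta)\lambda_k(a_{k,t})$. A nonnegative measure $\mu_k$ weights the retention rates, so that

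$$g_t=g_{\min}+\sum_{k=1}^K\sum_{s=1}^t\phi_k(t-s)\lambda_k(a_{k,s}),\qquad \phi_k(s)=\int(1-\beta)\beta^s\,\mu_k(d\beta).\tag{1}$$

We call $\phi_k$ the *kernel* of $\mu_k$. We require $\sum_k\|\mu_k\|\le g_{\max}-g_{\min}$, where $\|\cdot\|$ is the total variation norm. Thus goodwill never exceeds $g_{\max}$.

We also index retention rates by the mean memory $H=\beta/(1-\beta)$. For $|1-w|<1$, the generating function of the kernel is

$$G_k(w)=\sum_{s\ge0}\phi_k(s)(1-w)^s=\int\frac{d\mu_k}{1+Hw}.\tag{2}$$

**Demand and profit.** In period $t$, $N_t\sim\mathrm{Bin}(\bar N,g_t)$ customers arrive. Each independently demands one unit with probability $\rho(p_t)$, where $\rho$ is nonincreasing with values in $[\rho_{\min},1]$. If $D_t$ is total demand, then $y_t=(Q_t-D_t)^+$, and the profit is

$$p_t\min\{D_t,Q_t\}-hQ_t-\frac{\bar a}{K}\sum_ka_{k,t}.$$

The seller observes $N_t$ and the purchase decisions made before a stockout. She does not know $\rho$, $\lambda_k$, or $\mu_k$.

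**Regret.** Let $V^*$ be the optimal expected $T$-period profit of a seller who knows the instance. The regret of a policy is $V^*$ minus its expected profit. Let $\mathsf R_{K,m}(T)$ be the minimax regret over instances in which each $\mu_k$ is supported on at most $m$ points. We write $m=\infty$ when the measures are unrestricted.

Our lower bounds use one of the following conditions. The upper bounds use neither.

**(A1)** $h<p_{\max}\mathbb P\{\mathrm{Bin}(\bar N,g_{\min})\ge1\}$.

**(A2)** For some $Q^\circ\in\{1,\dots,\bar N-1\}$,
$$p_{\max}\mathbb P\{\mathrm{Bin}(\bar N,\rho_{\min}g_{\min})>Q^\circ\}<h<p_{\max}\mathbb P\{\mathrm{Bin}(\bar N,g_{\min})>Q^\circ\}.$$

Condition (A1) says that stocking one unit can be profitable, and it allows $h=0$. Condition (A2), which implies (A1), says that whether unit $Q^\circ+1$ is worth stocking depends on the demand function.

Throughout, $c$ and $C$ are positive constants that depend only on the primitives and may change from line to line. All results are for $T\ge T_0$, where $T_0$ also depends only on the primitives. In particular, none of these constants depends on $K$.

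## 3. The Perfect Information Setting

With perfect information, the problem is a dynamic program whose state consists of the advertising history and the inventory. Demand is binomial with $\bar N$ trials and success probability $d_t(\mathbf a,p)=\rho(p)g_t(\mathbf a)$.

The *$M$-grid* consists of the intensities $0,1/M,\dots,1$ and $M+1$ equally spaced prices from $p_{\min}$ to $p_{\max}$. Our first result converts prediction accuracy into profit.

**Proposition 1.** *Let $\hat d_t(\mathbf a,p)\in[\rho_{\min}g_{\min},1]$ be the success probabilities of another model. Suppose that, for every advertising sequence $\mathbf a$ on the $M$-grid,*
$$\sum_{t\le T}\max_{p\text{ on the grid}}|\hat d_t(\mathbf a,p)-d_t(\mathbf a,p)|\le\eta T.$$
*After any $\tau'\ge1$ periods of grid actions, an optimal grid policy for $\hat d$ earns at least $V^*-C(\tau'+T/M+\eta T)$ in expectation over the remaining periods.*

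The lower bounds use instances of the form

$$\rho\equiv\rho_0,\qquad\lambda_k(a)=\min\{1,\bar aa/\chi\},\qquad0<\chi\le\bar a.\tag{3}$$

Let $W_Q(d)=p_{\max}\mathbb E\min\{\mathrm{Bin}(\bar N,d),Q\}-hQ$ and $W=\max_QW_Q$. Writing $u_{k,t}=\lambda_k(a_{k,t})$ and $x_t=g_t-g_{\min}$, define

$$R(x)=W(\rho_0(g_{\min}+x))-W(\rho_0g_{\min}),\qquad J(u)=\sum_{t\le T}R(x_t)-\frac\chi K\sum_{k,t}u_{k,t}.$$

**Proposition 2.** *Under (3), every policy has regret at least $\mathbb E[\max J-J(u)]-\mathsf e$, where $\mathsf e=C(\sqrt T+T^{3/2}\sum_k\phi_k(0))$. If a single $Q$ attains $W$ at all reachable goodwill levels, one may take $\mathsf e=0$.*

## 4. Limits on Learning

**Theorem 1.** *Under (A1), for every $K\ge400$,*
$$\mathsf R_{K,\infty}(T)\ge c\,T\min\{1,K/\log T\}.$$
*This holds even if $\rho$ and all $\lambda_k$ are known.*

The proof gives the channels independent long-run effects, normalized to unit variance, and lets the seller observe goodwill almost without noise. Whatever she does in the first $\tau$ periods, the sum of the $K$ posterior variances falls by only about $1+\tau\log T/T$. Most channels therefore remain unresolved for order $KT/\log T$ periods.

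**Theorem 2.** *Under (A2), for every $K\ge1$,*
$$\mathsf R_{K,\infty}(T)\ge c\,T\log\log T/\log T.$$
*This holds even if $\rho$ and all $\lambda_k$ are known and there are only two hypotheses about carryover.*

Under (A2), the newsvendor profit has a convex kink in goodwill. The seller must either build enough goodwill to justify an additional unit of stock or refrain from advertising. Postponing this choice costs a constant amount per period, even when the two options have almost equal value.

**Remark 1.** Some structure on the kernels is necessary. If (1) allows arbitrary nonnegative, nonincreasing kernels, then under (A2) the minimax regret is linear already for $K=1$. The proof is in Appendix B.

## 5. A Joint Learning Policy

Our policy assigns disjoint sets of frequencies to the channels. Advertising oscillates at these frequencies with an exponentially growing amplitude, and observed traffic is discounted at the matching rate. This separates the channels exactly in expectation, without waiting for a steady state.

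---

**Multiplexed learning policy $\mathbf\Pi^{\mathsf{ML}}$**

**Initialization.** Take positive integers $n,M,\tau$ with $4(n+M)K\le\tau$. Put
$$r=e^{-n/\tau},\qquad\tau'=\tau\big(1+\lceil(\log T)/n\rceil\big),\qquad z_j=re^{2\pi\mathrm ij/\tau},\qquad w_j=1-z_j.$$
Let $\bar b$ be the largest integer with $2^{\bar b+2}nK\le\tau$. Assign the following frequencies to channel $k$.

- *Carryover frequencies:* $j=2^b(qK+k-1)$ for $n\le q<2n$ and $0\le b\le\bar b$, with intensity $a(j)=1$ and weight $\pi_j=1/(4n(\bar b+1))$.
- *Response frequencies:* $j=2(n+l-1)K+2k-1$ for $1\le l\le M$, with intensity $a(j)=l/M$ and weight $\pi_j=1/(4M)$.

**Experimentation.** In period $t\le\tau$, channel $k$ selects each of its frequencies $j$ with probability $\pi_jr^{\tau-t}(1+\cos(2\pi jt/\tau))$ and uses intensity $a(j)$. With the remaining probability it does not advertise. All draws are independent. There is no advertising for $\tau<t\le\tau'$. In all $\tau'$ periods, set $Q_t=\bar N$ and cycle through the grid prices.

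**Inference.** With $C_0$ a large absolute constant, compute
$$Z_j=\frac{2}{\pi_j\tau r^\tau}\sum_{t\le\tau'}z_j^t\Big(\frac{N_t}{\bar N}-g_{\min}\Big),\qquad\epsilon_j=\frac{C_0e^n\log T}{\pi_j\sqrt\tau}.$$
Choose $(\hat\mu_k,\hat\lambda_k)_{k\le K}$ in the model class such that $|Z_j-\hat\lambda_k(a(j))\hat G_k(w_j)|\le\epsilon_j$ for every channel $k$ and each of its frequencies $j$. If there is no such model, choose any. Let $\hat\rho(p)$ be the average of $D_t/N_t$ over periods with price $p$ and $N_t\ge1$, projected onto $[\rho_{\min},1]$. Set $\hat\rho(p)=1$ if there are no such periods.

**Optimization.** From period $\tau'+1$ on, follow an optimal $M$-grid policy for the fitted model.

---

The experiment measures $G_k$ at finitely many points. The following lemma controls the error elsewhere.

**Lemma 1.** *Let $f(w)=\int(1+Hw)^{-1}d\nu$ for a finite signed measure $\nu$ on $[0,\infty)$. Suppose that $w_1,\dots,w_n$ satisfy*
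$$\operatorname{Re}w_q\ge0,\quad\Omega\le|w_q|\le16\Omega,\quad|w_q-w_{q'}|\ge\Omega|q-q'|/n,\quad|f(w_q)|\le\epsilon.$$
*Then the following hold, with absolute constants, whenever $\operatorname{Re}w\ge0$ and $0<|w|\le16\Omega$.*

*(i) $|f(w)|\le12\|\nu\|\exp(-cn\sqrt{|w|/\Omega})+C^n\epsilon$.*

*(ii) If $\nu$ is supported on at most $n$ points, then $|f(w)|\le\epsilon(C\Omega/|w|)^n$.*

Let $\psi(x)=x\log(e/x)$ for $0<x\le1$, and $\psi(x)=1$ for $x>1$.

**Theorem 3.** *For every $K\ge1$, $\mathsf R_{K,\infty}(T)\le C\,T\,\psi(K/\log T)$.*

Outside the range in which this bound is of order $T$, it is attained by $\mathbf\Pi^{\mathsf{ML}}$ with the parameters given in Appendix C. Theorems 1–3 immediately yield our main conclusion.

**Corollary 1.** *(i) Under (A1), for any sequence $K=K(T)$, we have $\mathsf R_{K,\infty}(T)=o(T)$ if and only if $K=o(\log T)$.*

*(ii) Under (A2), for every fixed $K$, we have $\mathsf R_{K,\infty}(T)=\Theta(T\log\log T/\log T)$.*

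## 6. Extension to a Bounded Number of Segments

Suppose the seller knows that each channel has at most $m$ retention rates, but not their values or weights. The same policy, with different parameters, then achieves a polynomial rate.

**Theorem 4.** *Fix $m\ge2$, and allow $c$, $C$, and $T_0$ to depend on $m$. For every $K\ge1$,*
$$\mathsf R_{K,m}(T)\le CK^{2m+1}\,T^{\frac{4m+2}{4m+3}}\log^2T.$$
*Under (A2), $\mathsf R_{K,m}(T)\ge c\,T^{\frac{4m+2}{4m+3}}$, even if $\rho$ and all $\lambda_k$ are known.*

With boundedly many segments, $K$ can thus grow like a small power of $T$ while regret remains sublinear. The logarithmic threshold in Corollary 1 therefore requires heterogeneous memories as well as long ones.

## 7. Concluding Remarks

In this model, revealing the demand and response functions changes neither the channel threshold nor the rates above. Restricting the number of forgetting rates changes both.

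Some questions remain open. For unbounded $K=o(\log T)$, our upper and lower bounds differ by a factor of at most order $\log\log T$. Theorem 4 leaves a factor $\log^2T$ and does not cover $m=1$. We have not treated a binding goodwill cap, and we make no claim about the running time of the fitting and planning steps.

## Appendix A: Proofs of the Results in Section 3

**Proof of Proposition 1.** Randomization, or observing past demands, does not change the value of a perfect information dynamic program. We may therefore use couplings. Let $V_t$ and $\hat V_t$ be the optimal grid value functions of the two models.

*Step 1: The inventory level affects either value function by at most $C$.* Starting with inventory $y$, simulate an optimally controlled copy that has the same advertising history and inventory $y'$. Use the copy's advertising decisions, and order nothing until the real inventory is zero. Then order up to the copy's level and let the two systems coincide. The expected waiting time is at most $\bar N/(\rho_{\min}g_{\min})$, and the loss per period is bounded.

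*Step 2: Discretization.* Start in period $\tau'+1$ with no inventory. Imitate the first $T-\tau'$ periods of a nearly optimal unrestricted policy, rounding intensities up and prices down and keeping the order-up-to levels.

By monotonicity, real demand can be coupled to be at least the simulated demand. Earlier advertising only increases it further. Real leftovers are then no larger than simulated leftovers, so the orders are feasible. Rounding costs at most $C/M$ per period. Together with Step 1, this gives $V_{\tau'+1}\ge V^*-C(\tau'+T/M)$ in every state.

*Step 3: Model error.* Fix a state and an action in period $t$. By Step 1, the current profit plus $\hat V_{t+1}$ is a function of $D_t$ with oscillation at most $C$. The two laws of $D_t$ are within total variation distance $\bar N|\hat d_t-d_t|$.

Telescoping the Bellman equations along the true trajectory shows that the optimal policy for $\hat d$ earns at least $\hat V_{\tau'+1}-C\eta T$. Exchanging the two models gives $\hat V_{\tau'+1}\ge V_{\tau'+1}-C\eta T$. Q.E.D.

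**Proof of Proposition 2.** Since $\bar aa\ge\chi\lambda_k(a)$, any policy earns at most $TW(\rho_0g_{\min})+\mathbb EJ(u)$.

An informed seller can implement a maximizer of $J$ by choosing $a_{k,t}=\chi u_{k,t}/\bar a$ and price $p_{\max}$. If a single $Q$ is always optimal, she orders up to it and earns $TW(\rho_0g_{\min})+\max J$.

Otherwise, she divides time into blocks of length $\lceil\sqrt T\rceil$. In each block she targets the newsvendor level of its first period. Excess stock clears in bounded expected time, which costs $C$ per block. Because the kernels are nonincreasing, $|g_{t+1}-g_t|\le\sum_k\phi_k(0)$. Each $W_Q$ is Lipschitz, so holding the target fixed costs at most $C\sqrt T\sum_k\phi_k(0)$ per period. Q.E.D.

## Appendix B: Proofs of the Results in Section 4

### B.1. Proof of Theorem 1

Put $\delta=1/100$. We will choose a large constant $B$, then a small constant $\vartheta$, and then a small constant $A$. Let $H_0=\vartheta T$.

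**Step 1: A family of signed measures.** For $l\ge0$ and $\operatorname{Re}\zeta\ge0$, define
$$\omega(\zeta)=\frac{\zeta}{\zeta+2},\qquad F_l(\zeta)=\frac{e^{-\zeta}\,\omega(\zeta)^l}{(1+\zeta)^5}.$$
Since $1-|\omega|^2=4(1+\operatorname{Re}\zeta)/|\zeta+2|^2$, we have
$$1-|\omega(\zeta)|^2\le\frac4{|\zeta|},\qquad\sum_{l\ge0}(1+l)|F_l(\zeta)|\le\frac{4e^{-\operatorname{Re}\zeta}}{|1+\zeta|}.\tag{B.1}$$

On $(0,\infty)$, define
$$\nu_l(dy)=-\frac2{\pi y}\operatorname{Im}F_l(\mathrm iy)\,dy,\qquad\bar\nu=\sum_l(1+l)|\nu_l|.$$
The measure $\bar\nu$ is finite. At infinity this follows from (B.1). Near zero, both $\operatorname{Im}F_0(\mathrm iy)$ and $\sum_{l\ge1}(1+l)|F_l(\mathrm iy)|$ are $O(y)$.

For $\operatorname{Re}\zeta>0$, add the Cauchy integrals of $F_l$ over the imaginary axis at the points $\zeta$ and $-\zeta$. The second integral vanishes, and we obtain
$$F_l(\zeta)=\frac1{2\pi}\int_{\mathbb R}\frac{2\mathrm iy\,F_l(\mathrm iy)}{\zeta^2+y^2}\,dy=\int_0^\infty\frac{\nu_l(dy)}{1+\zeta^2/y^2}.$$
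Regard $\nu_l$ and $\bar\nu$ as measures on memories through the map $H=H_0/y^2$. Then $\nu_l$ has generating function $F_l(\sqrt{H_0w})$ and total signed mass $F_l(0)=\mathbb 1\{l=0\}$.

**Step 2: The prior.** Let $\xi_{k,l}$ be independent standard normal variables, and put
$$\mu_k=\frac AK\Big(B\bar\nu+\sum_l\xi_{k,l}\nu_l\Big),\qquad\mathcal G=\{|\xi_{k,l}|\le B(1+l)\text{ for all }k,l\}.$$
Choose $B$, independently of $K$, so large that $\mathbb P(\mathcal G)\ge e^{-\delta^2K}$ and $\mathbb E[\xi_{k,0}^+\mid\mathcal G]\ge1/3$.

On $\mathcal G$ we have $0\le\mu_k\le2AB\bar\nu/K$, so the measures are admissible for small $A$. With $\Lambda=B\|\bar\nu\|$, their masses are $\|\mu_k\|=A(\Lambda+\xi_{k,0})/K$. Our prior is the law of these measures conditional on $\mathcal G$. Write $\xi_0=(\xi_{k,0})_{k\le K}$ and
$$\tau=\Big\lfloor T\min\Big\{\frac12,\frac{\delta\vartheta K}{1000\log T}\Big\}\Big\rfloor.$$

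**Step 3: Regret from early decisions.** Use (3) with $\rho_0=1$. The functions $W_Q$ are finitely many polynomials. By (A1), a single $Q\ge1$ attains $W$ on a right neighborhood of $g_{\min}$. Hence, for small $A$, we have $\mathsf e=0$, and $R$ is smooth on the reachable range with $\gamma_0=R'(0)>0$.

Set $\chi=\gamma_0A\Lambda$. On $\mathcal G$, for $s\le\tau$,
$$\frac{\partial J}{\partial u_{k,s}}=\sum_{t=s}^T\phi_k(t-s)R'(x_t)-\frac\chi K.$$
This differs from $A\gamma_0\xi_{k,0}/K$ by at most
$$\frac{2A\Lambda}K\sup_{0\le x\le2A\Lambda}|R'(x)-\gamma_0|+\frac{2AB\gamma_0}K\int\min\{1,2\vartheta/y^2\}\,\bar\nu(dy).$$
The second term bounds the contribution of lags beyond $T/2$, by Markov's inequality for a geometric variable with mean $H$. Choose $\vartheta$ and then $A$ so small that the whole expression is at most $\delta A\gamma_0/K$.

Let $\bar u_k=\tau^{-1}\sum_{s\le\tau}u_{k,s}$. Replacing $u_{k,s}$ by $\mathbb 1\{\xi_{k,0}>0\}$ for all $s\le\tau$ shows that, on every sample path,
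$$\max J-J(u)\ge\frac{A\gamma_0\tau}K\Big(\sum_k\xi_{k,0}^+-\langle\bar u,\xi_0\rangle-\delta K\Big).\tag{B.2}$$

**Step 4: A Gaussian experiment.** Drop the conditioning on $\mathcal G$. Equation (1) still defines $g_t$ almost surely. For $t\le\tau$, reveal $Y_t=g_t+T^{-2}\varepsilon_t$, where the $\varepsilon_t$ are independent standard normal variables. Run the seller's policy on customers simulated with arrival probability $Y_t$, clipped to $[0,1]$. For each $\xi\in\mathcal G$, a coupling shows that the resulting law of $\bar u$ is within total variation distance $\bar N/T$ of its true law.

Given the realized advertising, $(g_t)_{t\le\tau}$ is a known vector plus $X\xi$, for a linear map $X$. The policy's choices contribute no factor depending on $\xi$ to the likelihood. The posterior is therefore Gaussian with covariance $(I+T^4X^*X)^{-1}$, despite adaptivity. Let $\hat\xi$ and $\Sigma\preceq I$ be the posterior mean and covariance of $\xi_0$.

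Let $\ell^2$ be the complex sequence space indexed by $(k,l)$, and let $e_k$ be the unit vector at $(k,0)$. We prove the next lemma at the end of this subsection.

**Lemma 2.** *For every $u\in[0,1]^{K\times\tau}$, there is an orthogonal projection $P$ on $\ell^2$ such that*
$$\sum_k\|Pe_k\|^2\le1+\frac{227\,\tau\log T}{H_0},\qquad\|Xv\|\le T^{-3}\|v\|\ \text{ whenever }Pv=0.$$

For $v=(I-P)e_k$, the Cauchy–Schwarz inequality gives
$$\|v\|^4=|\langle e_k,v\rangle|^2\le\Sigma_{kk}\big(\|v\|^2+T^4\|Xv\|^2\big).$$
Thus $\Sigma_{kk}\ge(1-\|Pe_k\|^2)/(1+T^{-2})$. The choice of $\tau$ and the assumption $K\ge400$ give $\sum_k\|Pe_k\|^2\le\delta K/2$. Consequently, after every history,
$$\operatorname{tr}\Sigma\ge(1-\delta)K.\tag{B.3}$$

**Step 5: Restoring the conditioning.** Conditional Jensen's inequality and (B.3) yield
$$\mathbb Ee^{\delta\|\hat\xi\|^2}\le e^{-\delta(1-\delta)K}\,\mathbb Ee^{\delta\|\xi_0\|^2}=e^{-\delta(1-\delta)K}(1-2\delta)^{-K/2}\le e^{3\delta^2K}.$$
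Since $\bar u$ is determined by the history and $\|\bar u\|^2\le K$, we also have $\mathbb Ee^{\delta\langle\bar u,\xi_0-\hat\xi\rangle}\le e^{\delta^2K/2}$.

For an integrable random variable $Z$, Jensen's inequality gives $\mathbb E[Z\mid\mathcal G]\le\log\mathbb Ee^Z+\delta^2K$. It follows that $\mathbb E[\|\hat\xi\|^2\mid\mathcal G]\le4\delta K$, and
$$\mathbb E[\langle\bar u,\xi_0\rangle\mid\mathcal G]\le2\sqrt\delta\,K+\tfrac32\delta K=0.215K.$$
On $\mathcal G$ we have $|\langle\bar u,\xi_0\rangle|\le BK$. The corresponding expectation in the true experiment is therefore at most $0.22K$ for large $T$.

By (B.2) and Proposition 2, the Bayes regret is at least $A\gamma_0\tau(1/3-0.22-0.01)\ge A\gamma_0\tau/10$. Q.E.D.

**Proof of Lemma 2.** In this proof, let $r=T^{-4/\tau}$, so that $r\ge1/2$ for large $T$. For integers $-\tau/2<j\le\tau/2$, put
$$z_j=re^{2\pi\mathrm ij/\tau},\qquad\zeta_j=\sqrt{H_0(1-z_j)},\qquad\omega_j=\omega(\zeta_j).$$
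Then $|\zeta_j|^2\ge H_0|j|/\tau$ and $\operatorname{Re}\zeta_j\ge|\zeta_j|/\sqrt2$.

Let $U_k(z)=\sum_{s\le\tau}u_{k,s}z^s$ and $j_0=200\tau\log^2T/H_0$. Let $P$ project onto the span of the vectors
$$v^{(j)}=\Big(\overline{U_k(z_j)\,\omega_j^l}\Big)_{k,l},\qquad|j|\le j_0.$$

*Step 1: The trace bound.* We use the argument behind Schur's eigenvalue inequality. Each nonzero $v^{(j)}$ is an eigenvector of the backward shift $(Sv)_{k,l}=v_{k,l+1}$, with eigenvalue $\bar\omega_j$. Choose a basis of the span from among these vectors, and apply Gram–Schmidt to obtain orthonormal vectors $o_j$.

In this basis $S$ is triangular, so $\langle So_j,o_j\rangle=\bar\omega_j$. Hence
$$\sum_k|\langle o_j,e_k\rangle|^2=1-\|So_j\|^2\le1-|\omega_j|^2.$$
Summing over $j$ and using (B.1),
$$\sum_k\|Pe_k\|^2\le1+2\sum_{1\le j\le j_0}4\sqrt{\frac{\tau}{H_0j}}\le1+16\sqrt{\frac{\tau j_0}{H_0}}\le1+\frac{227\,\tau\log T}{H_0}.$$

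*Step 2: The orthogonal complement is almost invisible.* Let $Pv=0$ and $\|v\|=1$. For $t\ge1$, let $f_t$ be the convolution term in (1) for the measures $(A/K)\sum_lv_{k,l}\nu_l$, with $u$ extended by zero. Then $Xv=(f_t)_{t\le\tau}$, and $|f_t|\le A\|\bar\nu\|\le1$. Moreover,
$$\sum_{t\ge1}f_tz_j^t=\frac AK\sum_{k,l}U_k(z_j)\,v_{k,l}\,F_l(\zeta_j).$$
For $|j|\le j_0$, this is zero because $v\perp v^{(j)}$. For $|j|>j_0$, we have $\operatorname{Re}\zeta_j\ge10\log T$, so (B.1) bounds its modulus by $4T^{-9}$.

For $1\le t\le\tau$, discrete Fourier inversion gives
$$\sum_{q\ge0}f_{t+q\tau}\,r^{q\tau}=\frac1\tau\sum_jz_j^{-t}\sum_{s\ge1}f_sz_j^s.$$
Since $r^\tau=T^{-4}$, we obtain $|f_t|\le4T^{-5}+2T^{-4}$. Hence $\|Xv\|\le T^{-3}$ for large $T$. Q.E.D.

### B.2. Proof of Theorem 2

We use two lemmas, whose proofs follow the main argument.

**Lemma 3.** *Assume (A2). There is a constant $\eta\in(0,1/4)$ such that the following holds for each sufficiently small constant $A>0$. Let $\phi^+\ge\phi^-\ge0$ be nonincreasing kernels, each with sum at most $g_{\max}-g_{\min}$, and let $1\le\tau\le\eta T$. Suppose that*
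$$\sum_{s<T}|\phi^\pm(s)-A/T|\le\eta A,\qquad\tau\Big(\sum_{s<\tau}(\phi^+-\phi^-)(s)\Big)^2\le1.\tag{B.4}$$
*Put $\Gamma=\sum_{s\le T/2}(\phi^+-\phi^-)(s)$. Consider the two instances in which all channels have kernel $\phi^+/K$, or all have kernel $\phi^-/K$. For a suitable common choice of $\rho_0$ and $\chi$ in (3), every policy has regret at least $c\min\{\tau,\Gamma T\}-\mathsf e$ on one of them.*

To construct the kernels, take an even $n\ge4$, a number $\kappa\in[1,n^2]$, and $\epsilon\in(0,1)$. Define
$$\theta_1=\eta/10,\qquad\theta_2=(1+\epsilon)\theta_1,\qquad\theta_{l+2}=1+l^2/\kappa\quad(1\le l\le n-2).$$
Let $H_j=T/\theta_j$. Partial fractions give
$$\prod_{j=1}^n\frac1{1+H_jw}=\sum_{j=1}^n\frac{c_j}{1+H_jw},\qquad c_j=\prod_{j'\ne j}\frac{\theta_{j'}}{\theta_{j'}-\theta_j}.\tag{B.5}$$
Put $\alpha=A/(\theta_1c_1)$. Let $\mu^\pm$ be the positive and negative parts of the measure with mass $\alpha c_j$ at $H_j$, and let $\phi^\pm$ be their kernels. The signs of the $c_j$ alternate, so each of $\mu^\pm$ has $n/2$ atoms.

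**Lemma 4.** *Let $A$ be a small constant. Suppose that $n=O(\log T)$, $n\le\tau$, and $\epsilon e^{3\kappa}\to0$ as $T\to\infty$. For large $T$, the measures $\mu^\pm$ have mass at most $g_{\max}-g_{\min}$ and satisfy the first condition in (B.4). Moreover,*
$$\sum_{s<\tau}(\phi^+-\phi^-)(s)\le C\epsilon\Big(\frac{4en\tau}{\kappa T}\Big)^n,\qquad\Gamma\ge\epsilon e^{-C\kappa},\qquad\phi^\pm(0)\le\frac{2n^2}T.$$

To prove Theorem 2, choose
$$n=2\lceil\log T\rceil,\qquad\kappa=c_0\log\log T,\qquad\epsilon=e^{-4\kappa},\qquad\tau=\lfloor\kappa T/(30n)\rfloor.$$
The first bound in Lemma 4 is at most $Ce^{-n}\le CT^{-2}$, so (B.4) holds. If $c_0$ is small, then $\Gamma\ge(\log T)^{-1/2}$, and hence $\Gamma T\ge\tau$. Finally, $\mathsf e=O(\sqrt T\log^2T)$. Lemma 3 now gives regret at least $c\tau$. Q.E.D.

**Proof of Remark 1.** Let $\tau=\lfloor\eta T\rfloor$. Take $\phi^+(s)=A/T$ for $s<T$. Take $\phi^-(s)=A/T$ for $s<\tau$ and $\phi^-(s)=(1-\eta)A/T$ for $\tau\le s<T$. Let both kernels vanish for $s\ge T$. Then (B.4) holds, $\Gamma\ge\eta A/4$, and $\mathsf e=O(\sqrt T)$. The proofs of Proposition 2 and Lemma 3 do not use the mixture form of the kernels, so the regret is at least $cT$. Q.E.D.

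**Proof of Lemma 3.**

*Step 1: The kink.* The difference $W_{Q+1}(d)-W_Q(d)=p_{\max}\mathbb P\{\mathrm{Bin}(\bar N,d)>Q\}-h$ is strictly decreasing in $Q$ and has positive derivative in $d$. By (A2), the maximizer in $W$ switches from $Q^\circ$ to $Q^\circ+1$ at some $d^\circ\in(\rho_{\min}g_{\min},g_{\min})$.

Let $0<\gamma_-<\gamma_+$ be the one-sided derivatives of $x\mapsto W(d^\circ(1+x/g_{\min}))$ at zero. Put
$$\Delta=\gamma_+-\gamma_-,\qquad b=\frac{\Delta}{32\gamma_+},\qquad\sigma=\frac{\Delta b}8,\qquad\rho_0=\frac{d^\circ}{g_{\min}+Ab}.$$
Given $\eta$, every sufficiently small $A$ satisfies $\rho_0\in[\rho_{\min},1]$, $A\gamma_+\le\bar a$, and
$$|R'(x)-\gamma_--\Delta\mathbb 1\{x>Ab\}|\le\eta\qquad(0\le x\le2A,\ x\ne Ab).\tag{B.6}$$
By (B.4), $x_t$ always lies in $[0,2A]$. Below, the constants in $O(\eta)$ depend only on $\gamma_\pm$, and $\eta$ is taken small enough to absorb them.

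Let $\chi=A\gamma$, where $\gamma\in[\gamma_-+\Delta/2,\gamma_+]$ will be chosen in Step 3. The objectives $J^\pm$ depend on a plan only through $u_t=K^{-1}\sum_ku_{k,t}$. Write $U_t=\sum_{s\le t}u_s$.

*Step 2: Two kinds of plans.* Fix either kernel and a plan. Let
$$E=\{t:x_t>Ab\},\qquad\varphi=|E|/T,\qquad\Xi=\gamma_-+\Delta\varphi-\gamma.$$
Call the plan *committed* under that kernel if $\Xi\ge\sigma$. We establish three facts.

(a) *An uncommitted plan has $J\le-\sigma AU_T/2$.* By (B.6),
$$R(x_t)\le(\gamma_-+\eta)x_t+\Delta(x_t-Ab)\mathbb 1_E(t).$$
Sum over $t$, expand the convolution, and use (B.4) and $U_T\le T$. This gives $J\le AU_T(\Xi-\Delta b\varphi+O(\eta))$. If $\varphi\le1/4$, then $\Xi\le-\Delta/4\le-\sigma$. If $\varphi>1/4$, then $\Xi-\Delta b\varphi\le\sigma-2\sigma=-\sigma$.

(b) *A committed plan has $\max J-J\ge\sigma A(\tau-U_\tau)/2$.* Raise $u_1,\dots,u_\tau$ to one along a line segment. Goodwill increases along the segment, so $R'(x_t)\ge\gamma_--\eta+\Delta\mathbb 1_E(t)$ throughout. By (B.4) and $\tau\le\eta T$, each added unit of $u$ gains at least $A(\Xi-O(\eta))\ge\sigma A/2$.

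(c) *A plan committed under $\phi^-$ has $J^+-J^-\ge2\Psi$, where $\Psi=\gamma_-b\Gamma T/8$.* Commitment implies $\varphi>1/2$, so $x_t>Ab$ for some $t\le\lceil T/2\rceil$. Since $x_t\le AU_t/T+\eta A$, we obtain $U_{\lceil T/2\rceil}\ge bT/2$. Passing from $\phi^-$ to $\phi^+$ raises every $x_t$, and it raises $\sum_tx_t$ by at least $\Gamma bT/2$. The claim follows from $R'\ge\gamma_-/2$.

*Step 3: Calibration.* At $\gamma=\gamma_+$, no plan is committed, so $\max J^+=0$ by (a). At $\gamma=\gamma_-+\Delta/2$, advertising fully for the first $\lfloor8bT\rfloor$ periods and then stopping gives
$$J^+\ge AT\big[8b(1-8b)\gamma_+-\Delta b-8b\gamma-O(\eta)\big]=AT[\Delta b-O(\eta)]\ge\sigma AT.$$
Since $\Gamma\le2\eta A$, we have $\Psi\le\sigma AT$. By continuity, we can choose $\gamma$ such that $\max J^+=\Psi$.

*Step 4: Testing.* Under $\phi^-$, facts (a) and (c), together with $J^-(0)=0$, give
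$$\max J^--J^-(u)\ge\min\{\Psi,\sigma AU_\tau/2\}.$$
Under $\phi^+$, facts (a) and (b) give
$$\max J^+-J^+(u)\ge\min\{\Psi,\sigma A(\tau-U_\tau)/2\}.$$

The instances differ only in their arrival probabilities. By the chain rule and (B.4), the Kullback–Leibler divergence between their laws over the first $\tau$ periods is at most $\bar N/(g_{\min}(1-g_{\max}))$. The Bretagnolle–Huber inequality states that $\mathbb P(F)+\mathbb P'(F^c)\ge\frac12e^{-\mathrm{KL}(\mathbb P,\mathbb P')}$ for every event $F$ (Tsybakov 2009, Chapter 2). Therefore
$$\mathbb P^-\{U_\tau\ge\tau/2\}+\mathbb P^+\{U_\tau<\tau/2\}\ge c.$$
Proposition 2 completes the proof. Q.E.D.

**Proof of Lemma 4.**

*Step 1: The coefficients.* With $N=n-2$ and $1\le l\le N$,
$$\prod_{l'\le N,\ l'\ne l}\frac{l'^2}{|l'^2-l^2|}=\frac{2(N!)^2}{(N-l)!\,(N+l)!}\le2,\qquad\prod_{l'\ge1}\Big(1+\frac\kappa{l'^2}\Big)\le e^{2\kappa}.$$
The two factors of $c_{l+2}$ that involve $\theta_1$ and $\theta_2$ have product at most $\theta_{l+2}^{-2}\le\kappa/l^2$ in absolute value. Hence $\sum_{j\ge3}|c_j|\le4e^{3\kappa}$. Since $\sum_jc_j=1$, we also have $|c_1+c_2|\le5e^{3\kappa}$.

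Next, $1\le\theta_{l+2}/(\theta_{l+2}-\theta_1)\le1+\kappa/l^2$, so $1/\epsilon\le c_1\le2e^{2\kappa}/\epsilon$. Thus
$$c\,\epsilon e^{-2\kappa}\le\alpha\le C\epsilon.$$

It follows that $\mu^+$ and $\mu^-$ are within $o(1)$ in total variation of atoms of mass $A/\theta_1$ at $H_1$ and $H_2$, respectively. For $s<T$, the kernels of these atoms lie between $(1-\theta_1-o(1))A/T$ and $(1+o(1))A/T$. This proves the first condition in (B.4), as well as the mass bound for small $A$. The bound on $\phi^\pm(0)$ follows from $1/(1+H_j)\le\theta_j/T\le2n^2/(\kappa T)$.

*Step 2: Short lags.* Let $X_j$ be independent geometric variables on $\{0,1,\dots\}$ with means $H_j$. By (B.5),
$$(\phi^+-\phi^-)(s)=\alpha\,\mathbb P\Big\{\sum_jX_j=s\Big\}.$$
Counting the possible values of $(X_j)$ gives
$$\mathbb P\Big\{\sum_jX_j<\tau\Big\}\le\binom{\tau+n-1}n\prod_j\frac{\theta_j}T\le\Big(\frac{4en\tau}{\kappa T}\Big)^n.$$

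*Step 3: Long lags.* Let $L=\lceil16\kappa\rceil$. The variables with $j>L+2$ have total mean at most $T\kappa/L\le T/16$. Their sum is therefore at most $T/4$ with probability at least $3/4$.

Each remaining variable is at most $T/(4L+8)$ with probability at least $c\min\{1,\theta_j/L\}$. This is at least $c/L$ for $j=1,2$, and at least $cl^2/L^2$ for $j=l+2$. By independence,
$$\mathbb P\Big\{\sum_jX_j\le T/2\Big\}\ge\tfrac34c^{L+2}L^{-2}(L!/L^L)^2\ge e^{-C\kappa}.$$
Multiplying by $\alpha$ gives the bound on $\Gamma$. Q.E.D.

## Appendix C: Proof of Theorem 3

Steps 1 and 2 apply to any parameters of $\mathbf\Pi^{\mathsf{ML}}$ with $\tau'\le T$ and $\tau\ge M^3\sqrt T$.

**Step 1: The experiment separates the channels.** The assigned frequencies lie in $(0,\tau/2)$ and are distinct. Indeed, carryover frequencies with index $b$ lie in $[2^bnK,2^{b+1}nK)$ and are even when $b\ge1$. Response frequencies are odd and exceed $2nK$. The weights of each channel sum to $1/2$, so the selection probabilities are valid.

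By orthogonality of the discrete Fourier basis,
$$\sum_{t\le\tau}z_j^t\,\mathbb E\lambda_k(a_{k,t})=\begin{cases}\frac12\pi_j\tau r^\tau\lambda_k(a(j))&\text{if }j\text{ is assigned to }k,\\0&\text{if }j\text{ is assigned to another channel.}\end{cases}$$
Suppose that $j$ is assigned to $k$. If observation continued forever without further advertising, (1) and (2) would give $\mathbb EZ_j=\lambda_k(a(j))G_k(w_j)$. In that case $\sum_{t\ge1}(g_t-g_{\min})\le\tau$. Truncation at $\tau'$ therefore causes a bias of at most $2r^{\tau'-\tau}/\pi_j\le2/(\pi_jT)$.

The sum defining $Z_j$ has two sources of fluctuation. Given the advertising, the arrival noise is a sum of $\tau'$ independent bounded terms. The conditional mean, grouped by advertising period, is a sum of $\tau$ independent terms of modulus at most one. Apply Hoeffding's inequality to both, use $\tau'\le3\tau\log T$, and take a union bound. With probability at least $1-1/T$,
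$$|Z_j-\lambda_k(a(j))G_k(w_j)|\le\epsilon_j\quad\text{for all assigned pairs }(j,k).\tag{C.1}$$

Given the advertising, the events $\{N_t\ge1\}$ are independent, and each has probability at least $g_{\min}$. Given also the arrivals, the ratios $D_t/N_t$ are independent with means $\rho(p_t)$. Two further applications of Hoeffding's inequality show that, with probability at least $1-1/T$, each grid price has at least $c\tau/M$ usable periods and $|\hat\rho(p)-\rho(p)|\le1/M$.

The failure events contribute at most $C$ to regret. We now work on their complement, where the true instance is feasible in the inference step.

**Step 2: From frequencies to predictions.** Put $f_k=G_k-\hat G_k$ and
$$\mathcal E(x)=\sum_k\sup\{|f_k(w)|:\operatorname{Re}w\ge0,\ x\le|w|\le2\}.$$
Here $G_k$ and $\hat G_k$ are defined by the integral in (2). Let $\epsilon$ and $\epsilon'$ be the values of $\epsilon_j$ at carryover and response frequencies, respectively, and let $\Omega_b=2^bnK/\tau$.

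For each $k$ and $b$, the $n$ corresponding carryover points satisfy the hypotheses of Lemma 1 with $\Omega=\Omega_b$ and error $2\epsilon$. This follows from (C.1), $r\ge1/2$, and
$$j/\tau\le|w_j|\le(n+2\pi j)/\tau,\qquad|w_j-w_{j'}|\ge|j-j'|/\tau.\tag{C.2}$$
Since $\Omega_{\bar b}>1/8$, every $w$ with $\Omega_0\le|w|\le2$ satisfies $\Omega_b\le|w|\le16\Omega_b$ for some $b$.

We claim that, for every grid advertising sequence and every $\kappa\in[1,T]$,
$$\frac1T\sum_{t\le T}|g_t-\hat g_t|\le e^\kappa\,\mathcal E\Big(\frac\kappa{2T}\Big)+\frac{C(n+M)KT}\tau\big(K\epsilon'+\mathcal E(\Omega_0)\big).\tag{C.3}$$
To see this, split the error of channel $k$ into
$$(\phi_k-\hat\phi_k)*\hat\lambda_k(a_k)\quad\text{and}\quad\phi_k*(\lambda_k-\hat\lambda_k)(a_k),$$
where $*$ denotes convolution in time.

For the first part, apply Parseval's identity on the circle $|z|=e^{-\kappa/T}$, followed by the Cauchy–Schwarz inequality. The mean absolute value over $t\le T$ is at most $e^\kappa\sup|f_k(1-z)|$, with the supremum taken over the circle. On this circle $|1-z|\ge\kappa/(2T)$, which gives the first term of (C.3).

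The second part is bounded by $\Phi_k\max_l|\lambda_k(l/M)-\hat\lambda_k(l/M)|$, where
$$\Phi_k=\sum_{s<T}\phi_k(s)\le\int\min\{1,T/H\}\,d\mu_k.$$
For $\operatorname{Re}w\ge0$, the numbers $(1+Hw)^{-1}$, $H\ge0$, lie in a single quadrant. Hence
$$|G_k(w)|\ge\frac1{\sqrt2}\int\frac{d\mu_k}{1+H|w|}\ge\frac{\Phi_k}{\sqrt2\,(1+T|w|)}.$$
At a response frequency $j$ of channel $k$, (C.1) gives
$$|\lambda_k(a(j))-\hat\lambda_k(a(j))|\,|G_k(w_j)|\le2\epsilon'+|f_k(w_j)|.$$
By (C.2), $\Omega_0\le|w_j|\le14(n+M)K/\tau$. Combining these bounds and summing over $k$ proves (C.3).

**Step 3: Choice of parameters.** If $K>\log T$, the theorem follows from the trivial bound $CT$. Otherwise, take
$$n=\lfloor c_1\log T\rfloor,\quad M=\lceil\log T\rceil,\quad\kappa=\log\frac{e\log T}K,\quad\tau=\Big\lceil\frac{C_1\kappa KT}n\Big\rceil.$$
Here $c_1<1$ is small and $C_1>1$ is large. Then $\tau\ge T/\log T$ and $\tau'\le CT\psi(K/\log T)$. If $\tau'>T$, the trivial bound again suffices. Otherwise, all requirements on the parameters hold for large $T$.

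Both $\epsilon$ and $\epsilon'$ are at most $e^nT^{-1/2}$ times a fixed power of $\log T$. Choose $c_1$ so small that the additive term in Lemma 1(i) and $\epsilon'$ are both at most $T^{-1/5}$. Since $\sum_k\|\mu_k-\hat\mu_k\|\le2$, Lemma 1(i) gives $\mathcal E(\Omega_0)\le T^{-c}$.

For $\kappa/(2T)\le|w|\le\Omega_0$, apply the lemma with $b=0$ and note that
$$n\sqrt{|w|/\Omega_0}\ge\sqrt{\frac{n\kappa\tau}{2KT}}\ge\kappa\sqrt{C_1/2}.$$
If $C_1$ is large, it follows that $\mathcal E(\kappa/(2T))\le Ce^{-2\kappa}+CT^{-c}$.

All other factors in (C.3) are bounded by powers of $\log T$. Its right-hand side is therefore at most $Ce^{-\kappa}\le CK/\log T$. By Proposition 1, the regret is at most
$$C(\tau'+T/M+KT/\log T)\le CT\psi(K/\log T).\qquad\text{Q.E.D.}$$

**Proof of Lemma 1.** By rescaling, assume that $\Omega=1$.

*Part (i).* Let $\zeta=\sqrt w$, $\zeta_q=\sqrt{w_q}$, and $d=|\zeta|/12\le1/3$. For $\operatorname{Re}x>0$, we have
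$$|1+Hx^2|=|x|\,|x^{-1}+Hx|\ge\operatorname{Re}x/|x|.$$
Thus $F(v)=f((v+d)^2)/(v+d)$ is analytic and bounded by $\|\nu\|/d$ on $\operatorname{Re}v\ge0$.

Put $v_q=\zeta_q-d$ and $B_q(v)=(v-v_q)/(v+\bar v_q)$. Then $\operatorname{Re}v_q\ge1/3$, $|v_q|\le4$, and $|B_{q'}(v_q)|\ge|q-q'|/(64n)$. Consequently,
$$\prod_{q'\ne q}|B_{q'}(v_q)|\ge\frac{(q-1)!\,(n-q)!}{(64n)^{n-1}}\ge c^n.$$
The function
$$\tilde F(v)=\sum_qF(v_q)\prod_{q'\ne q}\frac{B_{q'}(v)}{B_{q'}(v_q)}$$
agrees with $F$ at every $v_q$ and is bounded by $C^n\epsilon$ on the half-plane. The maximum principle for bounded analytic functions, applied to $(F-\tilde F)/\prod_qB_q$, gives
$$|F(v)-\tilde F(v)|\le(\|\nu\|/d+C^n\epsilon)\prod_q|B_q(v)|.$$

At $v=\zeta-d$, we have $\operatorname{Re}v\ge|\zeta|/2$ and $|v|\le4$. Therefore
$$1-|B_q(v)|^2=\frac{4\operatorname{Re}v\operatorname{Re}v_q}{|v+\bar v_q|^2}\ge\frac{|\zeta|}{96}.$$
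Since $|f(w)|=|\zeta|\,|F(\zeta-d)|$, part (i) follows.

*Part (ii).* Let $D(w)=\prod(1+Hw)$, where the product is over the atoms of $\nu$. Then $fD$ is a polynomial of degree less than $n$, and Lagrange interpolation gives
$$f(w)=\sum_qf(w_q)\frac{D(w_q)}{D(w)}\prod_{q'\ne q}\frac{w-w_{q'}}{w_q-w_{q'}}.$$
The last product has modulus at most $C^n$. Since $|1+Hw|\ge\max\{1,H|w|\}$, each factor of $D(w_q)/D(w)$ has modulus at most $32/|w|$. Q.E.D.

## Appendix D: Analysis for a Bounded Number of Segments

**Proof of Theorem 4.** In this proof, constants may depend on $m$.

**Step 1: Upper bound.** Take $n=2m$, $M=\lceil T^{1/(4m+3)}\rceil$, and $\tau=\lceil T/M\rceil$. Restrict the fitted measures to at most $m$ atoms each. We may assume that $K\le M$, since otherwise the claimed bound is trivial. Steps 1 and 2 of Appendix C then apply.

Since $\tau\ge cM^{4m+2}$, we have
$$\epsilon\le CM^{-2m-1}\log^2T,\qquad\epsilon'\le CM^{-2m}\log T,\qquad T\Omega_0\le CKM.$$
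Each $\mu_k-\hat\mu_k$ has at most $n$ atoms, so Lemma 1(ii) gives
$$\mathcal E(\Omega_0)\le CK\epsilon,\qquad\mathcal E(1/(2T))\le CK\epsilon(KM)^{2m}.$$
With $\kappa=1$, the right-hand side of (C.3) is at most
$$C\big(K^{2m+1}M^{-1}+K^2M^{2-2m}\big)\log^2T\le CK^{2m+1}M^{-1}\log^2T,$$
where the last inequality uses $m\ge2$. Since $\tau'\le3\tau\log T$, Proposition 1 yields the upper bound.

**Step 2: Lower bound.** In the construction of Appendix B.2, take
$$n=2m,\qquad\kappa=1,\qquad\epsilon=T^{-1/(4m+3)},\qquad\tau=\lfloor c_2\epsilon T\rfloor.$$
Each of $\mu^\pm$ has $m$ atoms. By Lemma 4,
$$\tau\Big(\sum_{s<\tau}(\phi^+-\phi^-)(s)\Big)^2\le Cc_2^{4m+1}T\epsilon^{4m+3}\le1$$
when $c_2$ is small. The same lemma gives $\Gamma\ge c\epsilon$ and $\mathsf e=O(\sqrt T)$. By Lemma 3, the regret is at least $c\epsilon T=cT^{(4m+2)/(4m+3)}$. Q.E.D.
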